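# Sharp Mistake Bounds for Parameter Identification of Fictitious Play in Repeated 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Mu studied a human player who best-responds to his predictions of a Fictitious Play machine with an unknown initial assessment. They proved that finitely many mistakes suffice when the machine's payoff ratio is rational. We find the optimal number of mistakes of deterministic strategies in the class of 2×2 games that they treat. For a known rational ratio, the worst-case optimum is exactly $n+1$, where $n$ is the length of the least-remainder Euclidean algorithm for the ratio. For every known ratio, we find the finite-horizon optimum up to an absolute additive constant. For a known irrational ratio, every strategy errs infinitely often for all but countably many values of the assessment parameter, and we find the optimal asymptotic rate for almost every value. If the ratio is rational but unknown, $3n+3$ mistakes suffice and the factor 3 cannot be lowered. We also extend finite identification to larger games with known rational payoffs.

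**Keywords:** Repeated games · Algorithm identification · Fictitious Play · Mistake bounds · Continued fractions

## 1 Introduction

In this paper, we ask how many wrong predictions a human player must make while identifying a machine that follows Fictitious Play (FP) [3]. The human identifies the machine by playing against it. A wrong prediction therefore lowers his current payoff and also changes what he observes later.

Optimal play against a known FP machine was studied in [2] and [4]. Ahmadi et al. [5] learn to play against an unknown member of a finite family of count-based learners with bounded memory. The work closest to ours is by Dong and Mu [1], where the machine's payoff ratio $\Delta_2/\Delta_1$ is known and its initial assessment is not. Their Theorem 1 states that, for a rational ratio, their algorithm eventually predicts correctly. For coprime integers $\Delta_1,\Delta_2$, their bound is $\lceil R\rceil+2$ updates, where $R$ is the width of a range known to contain the assessment parameter. They give no lower bound. For an irrational ratio, they argue from a simulation that their algorithm does not stop.

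The problem is related to online prediction. Mistake bounds, adversary trees and the halving argument are classical [6]. A mistake-free play of our game produces a periodic or Sturmian word [8]. Kosoy [7] predicts a word of length $T$ with $z$ Lempel–Ziv factors with $O(z\log T)$ mistakes. Chaika and Constantine [9] study how often the next letter of a Sturmian word is undetermined. In these two works the predictions do not affect the sequence. We know of no earlier determination of the optimal counts below.

Our first three results concern deterministic strategies in the 2×2 games treated in [1], which are specified in Sect. 2. Let $n$ be the number of divisions in the least-remainder Euclidean algorithm for $\Delta_1,\Delta_2$. Let $N(T)$ be the number of its normalized remainders that are at least $1/T$.

1. For a known rational ratio, the optimal worst-case number of mistakes is exactly $n+1$, with no prior range for the assessment. For any known ratio, the optimum over $T$ rounds lies between $N(T)-1$ and $N(T)+4$ (Theorem 1).
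2. For a known irrational ratio, no strategy stops erring, except at countably many parameter values. We determine the best asymptotic number of mistakes for almost every value, including the leading constant (Theorem 2).
3. Without knowing the ratio, the human can guarantee $3N(T)+6$ mistakes in $T$ rounds, and $3n+3$ in total if the ratio is rational. No strategy guarantees fewer than $3n-3$ over all ratios of length $n$ (Theorem 3).
4. In any finite game with known rational payoffs for the machine, the human can predict with boundedly many mistakes, whatever he plays (Theorem 4).

Several tools are borrowed. Lemma 2 uses the lattice view of the three-gap theorem [10]. A monotone sweep that costs only one failure also appears in posted pricing [11]. The recursion on gaps in Sect. 3.3 goes back to [8] and is standard in digital geometry [12]. Theorem 4 applies halving.

Section 2 formulates the problem, Sect. 3 states and proves the results, and Sect. 4 concludes.

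## 2 Problem Formulation

The machine has actions $A,B$ and the human has actions $a,b$. Subtracting a constant from each column of the machine's payoffs does not change its best responses, so the game of [1] can be written as follows.

| Machine \ Human | $a$ | $b$ |
|---|---|---|
| $A$ | $\Delta_1,\ w_1$ | $0,\ w_2$ |
| $B$ | $0,\ w_3$ | $\Delta_2,\ w_4$ |

Here $\Delta_1,\Delta_2>0$. Except in Sect. 3.4, we assume $w_2>w_3>\max\{w_1,w_4\}$, the case worked out in [1].

In round $t=0,1,\dots$ the machine plays $A$ if and only if $\Delta_1\kappa_t(a)\ge\Delta_2\kappa_t(b)$. It then adds 1 to the weight $\kappa$ of the action the human has just played. The initial weights are unknown nonnegative reals. Put
$$\alpha=\frac{\Delta_1}{\Delta_1+\Delta_2},\qquad \beta=1-\alpha,\qquad K=\alpha\kappa_0(a)-\beta\kappa_0(b).$$
The parameter $K$ can be any real number.

Let $s_t=1$ if the machine plays $A$, and $h_t=1$ if the human plays $b$. Otherwise these variables are 0. Define the *threshold* $c_t$ and the state $x_t$ by
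$$c_t=\sum_{i<t}h_i-t\alpha,\qquad x_t=K-c_t .$$
Then
$$s_t=\mathbf 1[K\ge c_t],\qquad x_{t+1}=x_t+\alpha-h_t,\qquad c_t\in L_t:=\mathbb Z-t\alpha. \tag{1}$$

A *strategy* is a deterministic rule that chooses $h_t$ from the earlier actions of both players. The best response to $s_t$ is $h_t=s_t$, so each action is a prediction. Round $t$ is a *mistake* if $h_t\ne s_t$. Let $M_T$ count the mistakes in rounds $0,\dots,T-1$, and let $M_\infty$ be their total number.

Define the remainders
$$\theta_0=1,\qquad \theta_1=\min\{\alpha,\beta\},\qquad \theta_{k+1}=\operatorname{dist}(\theta_{k-1},\theta_k\mathbb Z)\quad\text{while }\theta_k>0 .$$
They satisfy $\theta_{k+1}\le\theta_k/2$. If $\alpha$ is rational, let $n$ be the last index with $\theta_n>0$. Otherwise let $n=\infty$. In the rational case, $n$ is the number of divisions in the least-remainder Euclidean algorithm for $\Delta_1,\Delta_2$. By a theorem of Kronecker, no Euclidean algorithm is shorter (see [13]). Finally, put
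$$N(T)=\#\{k\ge1:\theta_k\ge 1/T\}\le\log_2T .$$
We write $\|x\|$ for the distance from $x$ to the nearest integer.

## 3 The Identification of the FP Algorithm

We compare the actual play with an ideal one that does not depend on the human's actions. Let $y_t\in[-\beta,\alpha)$ be congruent to $K+t\alpha$ modulo 1, and put
$$\sigma_t=\mathbf 1[y_t\ge0],\qquad e_t=x_t-y_t\in\mathbb Z .$$
Then $y_{t+1}=y_t+\alpha-\sigma_t$, and hence
$$e_{t+1}=e_t+\sigma_t-h_t,\qquad s_t=\begin{cases}1,&e_t>0,\\ \sigma_t,&e_t=0,\\ 0,&e_t<0.\end{cases}\tag{2}$$
In particular, $e_t=0$ persists through correct rounds. The recursion for $y_t$ also gives
$$y_t\in[-\theta_1,\theta_1)\ \Longrightarrow\ \sigma_{t+1}\ne\sigma_t. \tag{3}$$

When $e_t\ne0$ the human does not observe $\sigma_t$, so he might hope to avoid difficult rounds by leaving the ideal play. The potential $\Phi_t=M_t-|e_t|$ shows that this does not help. Define $\hat\sigma_t=h_t$ if $e_t=0$, and $\hat\sigma_t=\mathbf 1[e_t>0]$ otherwise.

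**Lemma 1.**

(a) *If $e_t=0$, round $t$ is a mistake, $\sigma_{t+1}\ne\sigma_t$ and $h_{t+1}=s_t$, then round $t+1$ is correct and $e_{t+2}=0$.*

(b) *For every strategy, $\Phi_t$ is nondecreasing. If $\hat\sigma_t\ne\sigma_t$ and $\sigma_{t+1}\ne\sigma_t$, then $\Phi_{t+2}\ge\Phi_t+1$.*

*Proof.* For (a), we have $e_{t+1}=2\sigma_t-1$. By (2), $s_{t+1}=\sigma_t=h_{t+1}$ and $e_{t+2}=0$.

For (b), formula (2) shows that $\Phi_{t+1}-\Phi_t$ equals $0$ if $e_t=0$, equals $1-\sigma_t$ if $e_t>0$, and equals $\sigma_t$ if $e_t<0$. So $\Phi$ is nondecreasing, and it increases whenever $e_t\neq0$ and $\hat\sigma_t\ne\sigma_t$. If $e_t=0$ and $\hat\sigma_t\ne\sigma_t$, then $e_{t+1}\ne0$ and $\hat\sigma_{t+1}=\sigma_t\ne\sigma_{t+1}$. The increase then occurs one round later. ∎

Mistakes also measure lost payoff. Let $W_T$ be the human's total payoff over $T$ rounds, and let $W_T^*$ be the maximum available to a fully informed human.

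**Proposition 1.** *For every strategy,*
$$(w_3-\max\{w_1,w_4\})M_T-C\le W_T^*-W_T\le(w_2-\min\{w_1,w_4\})M_T+C,$$
*where $C$ depends only on the game and $K$.*

*Proof.* Let $M^A$ and $M^B$ count the outcomes $Aa$ and $Bb$, and put $\bar w=\alpha w_2+\beta w_3$. Since $\sum_{t<T}h_t=K+T\alpha-x_T$,
$$\bar wT-W_T=(w_2-w_3)e_T+(w_3-w_1)M^A+(w_2-w_4)M^B+O(1).$$
By (2), $-|e_0|-M^B\le e_T\le|e_0|+M^A$. This gives both inequalities with $\bar wT$ in place of $W_T^*$. Applying them to an optimal play and to the mistake-free play gives $W^*_T=\bar wT+O(1)$. ∎

### 3.1 The Optimal Identification Algorithm for the Parameter $K$

Here the human knows $\alpha$. Put $d_0=1$. Put $d_1=-\alpha$ if $\alpha\le\beta$, and $d_1=\beta$ otherwise. For $1\le k\le n$, let $m_k$ be an integer nearest to $\theta_{k-1}/\theta_k$, and put
$$d_{k+1}=\operatorname{sgn}(d_k)\,(m_k\theta_k-\theta_{k-1}).$$
Thus $|d_k|=\theta_k$.

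**Algorithm 1.**

1. If $\alpha\le\beta$, play $b$ until a mistake, then play $a$ until a mistake. If $\alpha>\beta$, exchange $a$ and $b$. Set $k=1$.
2. Let $t_k$ be the round of the latest mistake. Set $J_k=[c_{t_k},c_{t_k}+\theta_k)$ if $s_{t_k}=1$, and $J_k=[c_{t_k}-\theta_k,c_{t_k})$ otherwise. Write $J_k=[l,r)$.
3. Until the next mistake, play $b$ if $c_t\le l$ and $a$ if $c_t\ge r$. If $l<c_t<r$, play $b$ when $d_{k+1}>0$ and $a$ otherwise.
4. After that mistake, increase $k$ by 1 and return to line 2.

**Theorem 1.** *Assume that the human knows $\Delta_2/\Delta_1$.*

(a) *If the ratio is rational, Algorithm 1 has $M_\infty\le n+1$ for every $K$. Every strategy has $M_\infty\ge n+1$ for some $K$.*

(b) *For any ratio and any $T\ge1$, Algorithm 1 has $M_T\le N(T)+4$ for every $K$. Every strategy has $M_T\ge N(T)-1$ for some $K$.*

We need two lemmas. A *cut* of $J=[l,r)$ in round $u$ is a point of $L_u\cap(l,r)$. The sets $L_t$ and $L_{t+1}$ are at distance $\theta_1$. Therefore, if $r-l\le\theta_1$ and an endpoint of $J$ lies in $L_t$, then $J$ has no cut in rounds $t$ and $t+1$.

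**Lemma 2.** *Let $1\le k\le n$, and let $J=[l,r)$ have length $\theta_k$ and an endpoint in $L_t$. If $k=n$, then $J$ has no cut after round $t$. If $k<n$, the cuts after round $t$, listed in order of time, begin with*

- *all the points $l+\theta_{k+1},\,l+2\theta_{k+1},\dots$ below $r$, if $d_{k+1}>0$;*
- *all the points $r-\theta_{k+1},\,r-2\theta_{k+1},\dots$ above $l$, if $d_{k+1}<0$.*

*The round $t'$ of the first cut satisfies $t'\ge t+2$ and $1/(3\theta_k)<t'-t<5/(3\theta_k)$.*

*Proof.* Consider the lattice $\Lambda=\{(u,c):u\in\mathbb Z,\ c\in L_u\}$. Put $v_0=(0,1)$, $v_1=(1,d_1)$ and
$$v_{k+1}=m_kv_k-\operatorname{sgn}(d_{k-1}d_k)\,v_{k-1}.$$
By induction, $v_k=(Q_k,d_k)$ for some integer $Q_k$, the pair $v_k,v_{k+1}$ is a basis of $\Lambda$, and
$$Q_{k+1}\theta_k-\operatorname{sgn}(d_k)Q_kd_{k+1}=1. \tag{4}$$
Hence $|Q_{k+1}|\theta_k\le1+|Q_k|\theta_{k-1}/4$ for $k\ge1$. Since $Q_1\theta_0=1$, we get $|Q_k|\theta_{k-1}\le4/3$, and so $|Q_k|\theta_k\le2/3$.

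Let $J'$ be one of $[l,r)$ and $(l,r]$, chosen to contain the given endpoint. For each $j\in\mathbb Z$, exactly one point of $jv_{k+1}+\mathbb Zv_k$ has its second coordinate in $J'$. The points for $j$ and $j+1$ differ by a vector $(\tau,\delta)\in v_{k+1}+\mathbb Zv_k$ with $|\delta|<\theta_k$. By (4),
$$\tau\theta_k-\operatorname{sgn}(d_k)Q_k\delta=1,$$
so $1/3<\tau\theta_k<5/3$. Thus increasing $j$ lists these points in order of time. Moreover $\delta\equiv d_{k+1}\pmod{\theta_k}$.

Starting from the given endpoint, the later points of $J'$ are therefore congruent to $l+d_{k+1},\,l+2d_{k+1},\dots$ modulo $\theta_k$. If $k=n$, they are all endpoints. If $k<n$, they begin as stated. The inequality $t'\ge t+2$ was noted before the lemma. ∎

**Lemma 3.** *Suppose that round $t$ is a mistake, $K\in J=[l,r)$, $r-l\le\theta_1$ and $c_t\in\{l,r\}$. Suppose that afterwards, up to and including the next mistake, the human plays $b$ when $c_u\le l$ and $a$ when $c_u\ge r$. Then in each of these rounds $u$, any cut of $J$ equals $c_u$.*

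*Proof.* We have $x_t\in[-\theta_1,\theta_1)$. So $e_t=0$, and $\sigma_{t+1}\ne\sigma_t$ by (3). If $c_t=l$, then $s_t=1$ and $c_{t+1}=l-\alpha$. If $c_t=r$, then $s_t=0$ and $c_{t+1}=r+\beta$. In both cases $h_{t+1}=s_t$.

By Lemma 1(a), round $t+1$ is correct, and $e_u=0$ from round $t+2$ through the next mistake. Round $t+1$ has no cut. A cut $c$ in one of the later rounds $u$ satisfies $|K-c|<\theta_1$. Hence $K-c=y_u=x_u$, that is, $c=c_u$. ∎

*Proof of Theorem 1.* The proof has four steps.

**Step 1: Algorithm 1 always has $K\in J_k$.** Suppose $\alpha\le\beta$. The first mistake leaves the state negative. The state then rises by $\alpha$ per round, so at the second mistake it lies in $[0,\alpha)$. Thus $K\in J_1$. The case $\alpha>\beta$ is symmetric, with the state ending in $[-\beta,0)$.

Now assume $K\in J_k=[l,r)$. The next mistake can occur only at a cut $c$, which requires $k<n$. By Lemma 3, every earlier cut after round $t_k$ was used as a threshold and predicted correctly. Write $\theta=\theta_{k+1}$.

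If $d_{k+1}>0$, the human plays $b$ at every cut. So $K<c$, while $K$ is at least every earlier cut. If $c$ is in the initial list of Lemma 2, then $c-\theta$ is $l$ or an earlier cut. If $c$ comes later, then $K$ is at least the last point of that list, which is at least $r-\theta>c-\theta$. Either way $K\in[c-\theta,c)=J_{k+1}$.

If $d_{k+1}<0$, the reflected argument gives $K\in[c,c+\theta)=J_{k+1}$.

**Step 2: The upper bounds.** Round $t_k$ is the $(k+1)$-st mistake, and no mistake follows $t_n$. Hence $M_\infty\le n+1$.

Suppose $M_T=k+2$ with $k\ge3$. Lemma 2 gives $T>t_{k+1}>1/(3\theta_k)$. Then $\theta_{k-2}\ge4\theta_k>1/T$, so $k-2\le N(T)$. Hence $M_T\le N(T)+4$.

**Step 3: The finite-horizon lower bound.** Fix any strategy. Call $(t,c)$ a *fork of order $k$* if $c\in L_t$ and the play before round $t$ is the same for all $K\in[c-\theta_k,c+\theta_k)$.

On this interval $y_t=K-c$. So $e_t=c-c_t$ and $h_t$ are constant there, and so is $\hat\sigma_t$. On the other hand, $\sigma_t$ is 0 on the left half and 1 on the right half. Let $J$ be the half on which $\sigma_t\neq\hat\sigma_t$. By (3) and Lemma 1(b),
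$$\Phi_{t+2}\ge\Phi_t+1\qquad\text{for }K\in J.$$

If $k<n$, let $c'$ be the first cut of $J$ after round $t$, and let $t'$ be its round. It lies at distance $\theta_{k+1}\le\theta_k/2$ from an endpoint, so $[c'-\theta_{k+1},c'+\theta_{k+1})\subset J$. No threshold in rounds $t,\dots,t'-1$ lies in the interior of $J$. Hence $(t',c')$ is a fork of order $k+1$, and $t'\ge t+2$.

Starting from a fork of order 1 in round $\tau_1$, we thus obtain forks in rounds $\tau_1<\tau_2<\cdots$. For each finite $k\le n$, some $K$ in the interval of the first fork satisfies
$$M_{\tau_k+2}\ge\Phi_{\tau_k+2}\ge\Phi_{\tau_1}+k. \tag{5}$$

The pair $(0,0)$ is a fork of order 1 with $\Phi_0=0$. Assume $N(T)\ge2$, since otherwise there is nothing to prove, and take $k=N(T)-1$. Lemma 2 gives
$$\tau_k+2\le 2+\frac53\sum_{j=1}^{k-1}\frac1{\theta_j}\le2+\frac53\Big(\frac1{\theta_k}-\frac1{\theta_1}\Big)\le\frac2{\theta_k}\le\frac1{\theta_{k+1}}\le T .$$
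Hence $M_T\ge N(T)-1$.

**Step 4: The exact lower bound.** Let $n<\infty$. By (5), it suffices to find a fork of order 1 with $\Phi\ge1$ on its interval.

Suppose $h_0=1$, and feed the strategy the answer $B$ in every round. If it plays $b$ at least $n+1$ times, a sufficiently negative $K$ already produces $n+1$ mistakes. Otherwise it eventually plays only $a$, and then $c_t$ falls by $\alpha$ per round. Choose $t\ge1$ with
$$c_t+\alpha=c_{t-1}=\min_{u<t}c_u .$$
Every $K\in[c_t-\theta_1,c_t+\theta_1)$ produces this history and has $e_t=0$ and $M_t\ge1$. So $(t,c_t)$ is the required fork.

If $h_0=0$, use the answer $A$ instead and choose $t$ with $c_t-\beta=c_{t-1}=\max_{u<t}c_u$. ∎

**Remark 1.** For coprime integers $\Delta_1,\Delta_2$, we have $\theta_n=1/(\Delta_1+\Delta_2)$, so $n+1\le2+\log_2\min\{\Delta_1,\Delta_2\}$. The optimum can be far smaller. For $(\Delta_1,\Delta_2)=(q,q+1)$ with $q\ge2$, it is 3. The bound in [1] is $2q+3$ even when the unnormalized parameter is known to lie in a range of width $\Delta_1+\Delta_2$.

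As an example, take the game $\Delta_1=2$, $\Delta_2=3$ of [1]. Here $n=2$, and $m_1=2$ gives $d_2=1/5$. Table 1 shows the play for $\kappa_0=(3,3)$, that is, $K=-3/5$. The mistakes occur in rounds 0, 4 and 6, after which $J_2=[-3/5,-2/5)$.

**Table 1.** A play in which Algorithm 1 attains its bound

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $5c_t$ | 0 | 3 | 1 | −1 | −3 | −5 | −2 | 1 | −1 |
| Human | b | a | a | a | a | b | b | a | a |
| Machine | B | B | B | B | A | A | B | B | B |

### 3.2 The Identification for an Irrational Ratio

Theorem 1 concerns the worst $K$. We now consider a typical $K$. Put
$$\psi(t)=\min_{1\le q\le t}\|q\alpha\|,\qquad\Psi(T)=\sum_{t=1}^{T-1}\psi(t).$$

**Algorithm 2.** Run line 1 of Algorithm 1 and set $J=J_1$. In each later round, play $b$ if and only if $c_t$ is at most the midpoint of $J$. Then intersect $J$ with $[c_t,\infty)$ if $s_t=1$, and with $(-\infty,c_t)$ otherwise.

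**Theorem 2.** *Assume that $\Delta_2/\Delta_1$ is irrational and known. Then $\Psi(T)\to\infty$, and the following hold.*

(a) *Every strategy has $M_\infty=\infty$ for all but countably many $K$.*

(b) *Every strategy has $\liminf_{T\to\infty} M_T/\Psi(T)\ge1$ for Lebesgue-almost every $K$.*

(c) *Algorithm 2 has $M_T/\Psi(T)\to1$ for Lebesgue-almost every $K$.*

We use three standard facts.

- Let $q_1<q_2<\cdots$ be the denominators of the regular continued fraction of $\alpha$, and put $\rho_k=\|q_k\alpha\|$. Then $\psi(t)=\rho_k$ for $q_k\le t<q_{k+1}$. Also $1/2<q_{k+1}\rho_k<1$ and $q_{k+2}\ge2q_k$ [14].
- (Denjoy–Koksma [15].) If $\chi$ has total variation $V$ on $\mathbb R/\mathbb Z$, then $\big|\sum_{i=0}^{q_k-1}\chi(z-i\alpha)-q_k\int\chi\big|\le V$ for every $z$.
- (Lévy [16, Theorem 12.15].) Let $(\mathcal F_t)$ be a filtration and $A_t\in\mathcal F_{t+1}$. Almost surely, $\sum\mathbf 1_{A_t}$ and $\sum\Pr(A_t\mid\mathcal F_t)$ converge or diverge together. When they diverge, the ratio of their partial sums tends to 1.

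*Proof.* **Step 1: Part (a).** For a fixed strategy, the set of mistake rounds determines the whole play. There are countably many finite sets of rounds. So it suffices to show that two parameters $K<K'$ cannot produce the same play with finitely many mistakes.

Once the mistakes stop, the state for $K$ enters $[-\beta,\alpha)$ and then follows the dense orbit $y_t$. In some round it satisfies $K-K'\le x_t<0$. In that round the machine plays $B$ for $K$ and $A$ for $K'$.

**Step 2: A strong law.** Take $K$ uniform on an interval $[i_0,i_0+1)$ with $i_0\in\mathbb Z$. For $t\ge1$, the sets $L_0,\dots,L_{t-1}$ divide it into half-open cells. These generate a $\sigma$-field $\mathcal F_t$.

The set $L_t$ splits exactly one cell $I_t$ into two pieces. Their lengths differ because $\alpha$ is irrational. The shorter piece $E_t$ joins the new point to its nearest predecessor, so $|E_t|=\psi(t)$. We claim that
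$$\Psi(T)\to\infty\quad\text{and}\quad\sum_{t=1}^{T-1}\mathbf 1_{E_t}\sim\Psi(T)\quad\text{almost surely.} \tag{6}$$

Work modulo 1. For $q_k\le t<q_{k+1}$, the endpoints of $E_t$ are $-t\alpha$ and $-(t-q_k)\alpha$. So $E_t=E_{q_k}-(t-q_k)\alpha$. These arcs are disjoint, because $\|q\alpha\|\ge\rho_k$ for $0<q<q_{k+1}$. Their union $U_k$ has measure $(q_{k+1}-q_k)\rho_k$. Hence
$$|U_k|+|U_{k+1}|\ge\frac12\Big(2-\frac{q_k}{q_{k+1}}-\frac{q_{k+1}}{q_{k+2}}\Big)\ge\frac12\Big(1-\frac{q_k}{q_{k+2}}\Big)\ge\frac14 . \tag{7}$$

The function $\chi=\mathbf 1_{U_k}$ has variation at most $2q_{k+1}$. For $j>k$,
$$|U_k\cap U_j|=\int_{E_{q_j}}\ \sum_{i=0}^{q_{j+1}-q_j-1}\chi(z-i\alpha)\,dz .$$
The inner sum is a sum of $q_{j+1}$ consecutive terms minus a sum of $q_j$ consecutive terms. Applying Denjoy–Koksma to both gives
$$\big||U_k\cap U_j|-|U_k||U_j|\big|\le4q_{k+1}\rho_j\le4q_{k+1}/q_{j+1}.$$
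This decays exponentially in $j-k$. So $\sum_{k\le m}\mathbf 1_{U_k}$ has variance $O(m)$.

Chebyshev's inequality and the Borel–Cantelli lemma, applied along the squares, give $\sum_{k\le m}(\mathbf 1_{U_k}-|U_k|)=o(m)$ almost surely. The estimate extends from the squares to all $m$ because the terms are bounded. An incomplete block $q_k\le t<T$ contributes at most 1 to each side of (6). Together with (7), this proves (6).

**Step 3: Part (b).** By (1), the variables $c_t$ and $h_t$ are $\mathcal F_t$-measurable. The function $K-y_t$ jumps only at points of $L_{t-1}$. So $e_t$ and $\hat\sigma_t$ are $\mathcal F_t$-measurable too.

Choose $t^*$ so that all cells are shorter than $\theta_1$ for $t\ge t^*$. For such $t$, the value $\sigma_t$ is 0 on the left piece of $I_t$ and 1 on the right piece. On both pieces $\sigma_{t+1}\ne\sigma_t$, by (3). Also $I_t\cap I_{t+1}=\emptyset$, since $I_t$ is too short to meet both $L_t$ and $L_{t+1}$.

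Let $G_t$ be the piece of $I_t$ on which $\sigma_t\ne\hat\sigma_t$. No $K$ lies in two consecutive sets $G_t$, so Lemma 1(b) gives
$$M_{T+1}\ge\Phi_{t^*}+\sum_{t=t^*}^{T-1}\mathbf 1_{G_t}.$$
Since $E_t$ is the shorter piece, $\Pr(G_t\mid\mathcal F_t)\ge\Pr(E_t\mid\mathcal F_t)$. By (6) and Lévy's theorem, $\sum_{t<T}\Pr(E_t\mid\mathcal F_t)\sim\Psi(T)$ almost surely. Lévy's theorem applied to $G_t$ now proves (b).

**Step 4: Part (c).** Algorithm 2 always has $K\in J$. After each mistake from round $t_1$ on, the updated $J$ satisfies the hypotheses of Lemma 3. So every cut of the current $J$ is used as a threshold. Before round $t$, the interval $J$ is therefore the cell containing $K$ in the partition of $J_1$ by the sets $L_u$ with $t_1<u<t$.

Suppose $K\notin\bigcup_uL_u$. By density, for large $t$ this cell is the cell of $\mathcal F_t$ containing $K$. The algorithm predicts the longer piece at each cut and cannot err in other rounds. So for large $t$ it errs exactly when $K\in E_t$, and (c) follows from (6). ∎

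**Remark 2.** Shatskov [17] proved that $\int_1^T\psi\sim(6\ln2/\pi^2)\ln T$ for almost every $\alpha$. For almost every pair $(\alpha,K)$, the optimal rate is thus $(6\ln2/\pi^2)\ln T\approx0.42\ln T$.

**Remark 3.** Part (a) proves the non-termination observed in [1], and it does so for every strategy. By Proposition 1, irrationality still gains the machine little. In the example $\Delta_1=\sqrt2$, $\Delta_2=3$ of [1], we have $\theta_{k+2}=(1+\sqrt2)^{-4}\theta_k$ for $k\ge1$, and $N(10^9)=11$. Algorithm 1 errs at most 15 times in a billion rounds.

### 3.3 The Identification When the Ratio Is Unknown

We now remove the assumption that the human knows the machine's payoffs.

**Theorem 3.**

(a) *One strategy, Algorithm 3 below, uses none of $\Delta_1,\Delta_2,K$ and always has $M_T\le3N(T)+6$. If the ratio is rational, it has $M_\infty\le3n+3$.*

(b) *For every strategy that uses none of $\Delta_1,\Delta_2,K$, and every $m\ge1$, there are a rational ratio with $n=m$ and a value of $K$ for which $M_\infty\ge3m-3$.*

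An integer sequence $\xi_0,\xi_1,\dots$ has *slope* $\gamma$ if
$$|\xi_i+\dots+\xi_{j-1}-(j-i)\gamma|<1\qquad\text{for all }i<j .$$
The sequence $\sigma$ has slope $\alpha$, because $\sigma_t-\alpha=y_t-y_{t+1}$.

If $\gamma\in\mathbb Z$, the sequence is constant. Otherwise its letters are $\lfloor\gamma\rfloor$ and $\lceil\gamma\rceil$. The indicator sequence of one of them has slope $\|\gamma\|$. We call this letter *rare*, fixing either one if $\|\gamma\|=1/2$. It never occurs twice in a row. If a letter occurs at positions $p_0<p_1<\cdots$, its *gap sequence* is $(p_{i+1}-p_i)_{i\ge0}$. The next lemma is a form of the classical derivation of Sturmian words [8].

**Lemma 4.**

(a) *If $\gamma\notin\mathbb Z$, the gap sequence of the rare letter has slope $1/\|\gamma\|$.*

(b) *If a 0–1 sequence has ones at $p_0<p_1<\cdots$, and their gap sequence has slope $\lambda\ge p_0+1$, then it has slope $1/\lambda$.*

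*Proof.* For (a), put $\ell=p_j-p_i$ and $m=j-i\ge1$. The blocks $[p_i,p_j]$ and $(p_i,p_j)$ give
$$m+1-(\ell+1)\|\gamma\|<1,\qquad(\ell-1)\|\gamma\|-(m-1)<1 .$$
Together these say $\big|\ell-m/\|\gamma\|\big|<1$.

For (b), take a block of length $\ell\ge1$ with $m$ ones. We need $(m-1)\lambda<\ell<(m+1)\lambda$. The first inequality is trivial for $m\le1$. For $m\ge2$, some $i$ satisfies $\ell\ge p_{i+m-1}-p_i+1>(m-1)\lambda$.

If a one precedes the block, then some $i$ satisfies $\ell\le p_{i+m+1}-p_i-1<(m+1)\lambda$. Otherwise $\ell\le p_m<p_0+m\lambda+1\le(m+1)\lambda$. ∎

For rational $\gamma$, put $\nu(\gamma)=0$ if $\gamma\in\mathbb Z$, and $\nu(\gamma)=1+\nu(1/\|\gamma\|)$ otherwise. The numbers $\gamma_k=\theta_{k-1}/\theta_k$ satisfy $\gamma_1=1/\|\alpha\|$ and $\|\gamma_k\|=\theta_{k+1}/\theta_k$. Hence $n=\nu(\alpha)$.

We define a predictor $\Pi$ on nonempty prefixes of sequences that have a slope. It is not told the slope. If the prefix has fewer than three changes of letter, $\Pi$ predicts its last letter. Otherwise $\Pi$ takes as *marker* a letter that has not occurred twice in a row, and applies the following rule.

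> **Gap rule.** Apply $\Pi$ to the complete gaps seen so far between markers, and call the result $g$. Predict the marker if the next position is at least $g$ beyond the last marker. Otherwise predict the other letter.

After three changes there is at least one complete gap. The list of gaps is shorter than the prefix, so the recursion ends. If both letters qualify as markers, the prefix alternates and both choices predict continued alternation. We may therefore assume that the marker is the rare letter.

**Algorithm 3.**

1. Play $b$ until a mistake, then $a$ until a mistake. Play $b,b$. Then play $a,b,a,b,\dots$ until a mistake. Put $\mu=1$ if this last mistake is $Bb$, and $\mu=0$ if it is $Aa$.
2. Do the following twice: play $h=1-\mu$ until a mistake, then play $h=\mu$ once. Record the rounds of these two mistakes as consecutive occurrences of $\mu$ in $\sigma$.
3. From then on, predict $\sigma_t$ by the gap rule with marker $\mu$, play the prediction, and record $\sigma_t=s_t$. The exception is the round after a mistake in round $t$: there, play $h_{t+1}=s_t$ and record $\sigma_{t+1}=1-s_t$.

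*Proof of Theorem 3.* **Step 1: The errors of $\Pi$.** For real $T$, let $\operatorname{err}(\xi,T)$ count the errors of $\Pi$ at positions $1\le i<T$. It is zero if $\xi$ is constant or $T\le1$. Otherwise let $\xi$ have slope $\gamma$, and let $\xi'$ be the gap sequence of its rare letter.

At most three errors occur before the gap rule starts. The predictor always names a letter that has already appeared. So $g$ differs from the true gap by at most 1. Hence the gap rule errs at most once in each gap, and only when $g$ is wrong.

If an error at position $i<T$ lies in gap number $j$, then $j\ge1$. Lemma 4(a) also gives $j/\|\gamma\|<p_j-p_0+1\le i$. Therefore
$$\operatorname{err}(\xi,T)\le3+\operatorname{err}(\xi',T\|\gamma\|).$$
Iterate this for a sequence $\xi$ of slope $\gamma_1$. The successive slopes are $\gamma_k$ and the successive horizons are $T\theta_k$. We obtain
$$\operatorname{err}(\xi,T\theta_1)\le3\min\{n-1,\,N(T)\}. \tag{8}$$

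**Step 2: Part (a).** Let the second mistake occur in round $t$. Then $x_{t-1}<0\le x_t$ and $h_{t-1}=h_t=0$. Round $t+1$ is correct. During the alternation,
$$x_{t+3+2j}=x_{t-1}+(j+2)(\alpha-\beta),\qquad x_{t+4+2j}=x_t+(j+2)(\alpha-\beta).$$
The human plays $a$ in rounds of the first kind and $b$ in rounds of the second kind. So a mistake $Aa$ implies $\alpha>\beta$, and a mistake $Bb$ implies $\alpha<\beta$. Thus line 1 costs at most four mistakes, and if it ends, $\mu$ is the rare letter of $\sigma$.

At the first mistake of line 2, the state has just crossed zero. It lies in $[0,\alpha)$ if $\mu=1$ and in $[-\beta,0)$ if $\mu=0$. So $e=0$ and $\sigma=\mu$ in that round. The rare letter is not repeated, so Lemma 1(a) restores $e=0$. The next mistake occurs at the next $\mu$ in $\sigma$ and is repaired in the same way. Line 2 thus costs two mistakes and records one gap correctly.

In line 3, consider a mistake in round $t$ with $e_t=0$ and correct records so far. If $\sigma_t=\mu$, then $\sigma_{t+1}\ne\mu$. Otherwise the current gap exceeds $g$, so it equals $g+1$ and $\sigma_{t+1}=\mu$. In both cases $\sigma_{t+1}\ne\sigma_t$, and Lemma 1(a) applies. By induction, all records are correct and every mistake in line 3 is an error of the gap rule.

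As in Step 1, these mistakes before round $T$ correspond to distinct errors of $\Pi$ on the gap sequence, at positions below $T\theta_1$. That sequence has slope $\gamma_1$. By (8),
$$M_T\le6+3\min\{n-1,\,N(T)\},$$
which proves (a).

**Step 3: A lower bound for observed sequences.** We claim that, for every deterministic predictor of 0–1 sequences and every $j\ge0$, there is a 0–1 sequence $\xi$ with these properties:

- $\xi_0=0$;
- $\xi$ has a rational slope $\gamma$ with $\nu(\gamma)=j$;
- the predictor errs at least $3j$ times at positions $i\ge1$.

For $j=0$, take the zero sequence. For $j\ge1$, choose $\xi_1$ and $\xi_2$ to contradict the predictor. Extend the word as follows:
$$000\to0001000,\qquad001\to001000,\qquad010\to01000,\qquad011\to0111 .$$
Take the marker to be 1 in the first three cases and 0 in the last. It occurs once, at a position $p_0\le3$, and the word ends at position $p_0+3$.

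Contradict the predictor a third time at position $p_0+4$. If this places a marker, set $g=4$. Otherwise place a marker at $p_0+5$ and set $g=5$. Continue so that the gaps between markers are $g+\xi'_i$, where $\xi'$ is a 0–1 sequence with $\xi'_0=0$.

For $i\ge1$, position $p_i+g$ carries a marker exactly when $\xi'_i=0$. The word before that position is determined by $\xi'_0,\dots,\xi'_{i-1}$. So the predictions at these positions define a deterministic predictor of $\xi'$. By induction, choose $\xi'$ of slope $\gamma'$ with $\nu(\gamma')=j-1$ that causes $3(j-1)$ further errors.

By Lemma 4(b), the indicator of the marker has slope $1/(g+\gamma')\le1/4$. Hence $\xi$ has a slope $\gamma$ with $\|\gamma\|=1/(g+\gamma')$, and $\nu(\gamma)=j$. This proves the claim.

**Step 4: Part (b).** Fix the strategy and set $e_0=0$. By (2), $\hat\sigma_t$ is a function of $\sigma_0,\dots,\sigma_{t-1}$ alone. This function does not involve $\alpha$ or $K$.

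For a 0–1 sequence $\xi$, let $\sigma$ have its ones at $p_0=0$ and $p_{i+1}=p_i+4+\xi_i$. Predict $\xi_i=0$ exactly when $\hat\sigma_{p_i+4}=1$. Step 3 provides a $\xi$ of slope $\gamma$, with $\nu(\gamma)=m-1$, on which this predictor errs at least $3(m-1)$ times. By Lemma 4(b), $\sigma$ has slope $\alpha=1/(4+\gamma)$, and $\nu(\alpha)=m$.

We check that $\sigma$ is realized by a machine. The numbers $z_t=t\alpha-\sum_{i<t}\sigma_i$ differ pairwise by less than 1. They take finitely many values because $\alpha$ is rational. Put $K=-\beta-\min_tz_t$. Then $K+z_t\in[-\beta,\alpha)$, so $y_t=K+z_t$. The ideal sequence of this machine is therefore $\sigma$, and $e_0=0$.

The rounds $t=p_i+4$ are at least four apart, and each has $\sigma_{t+1}\ne\sigma_t$. Lemma 1(b) now gives $M_\infty\ge3(m-1)$. ∎

### 3.4 The Identification in Larger Games

Finally, we drop the restrictions on the size of the game and on the human's payoffs. The human now announces a prediction separately from his action, and his actions may be arbitrary. The machine has $m$ actions and breaks ties in a fixed order. Rational payoffs can be scaled to integers.

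**Theorem 4.** *Suppose that the machine's payoff matrix is integral and known, and that entries in the same column differ by at most $D\ge1$. There is a predictor that errs at most*
$$m+\log_2\big((m-1)!\,D^{m-1}\big)$$
*times, for every initial assessment and every sequence of human actions.*

*Proof.* The machine maximizes $K_i+S_i(t)$, where $K\in\mathbb R^m$ is unknown and $S(t)\in\mathbb Z^m$ is its known vector of cumulative payoffs. A small perturbation of $K$ in the tie-breaking order leaves all choices unchanged and makes every $K_i-K_j$ with $i\ne j$ nonintegral.

Let $V$ be the set of machine actions seen so far. A *type* on $V$ is an array $(\lfloor z_i-z_j\rfloor)_{i,j\in V}$ arising from reals $z_i$ with nonintegral differences. A type selects a best action in $V$ in every round. We keep a set $H$ of types that contains the type of $K$, and predict by plurality vote. After round 0 we have $|V|=|H|=1$.

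If the machine plays an action in $V$, keep only the types that selected it. On a mistake, this at least halves $|H|$.

Suppose instead that the machine plays a new action $j$ in round $t$, after playing $i$ in round $t-1$. Then
$$S_i(t)-S_j(t)<K_j-K_i<S_i(t-1)-S_j(t-1).$$
This leaves at most $D$ values for $\lfloor K_j-K_i\rfloor$. Specifying a type is equivalent to specifying the integer parts of the numbers $z_k-z_i$ and the order of their fractional parts. The new fractional part has $|V|$ possible places in that order. So each type has at most $D|V|$ admissible extensions, and we replace it by all of them.

At most $m$ rounds introduce a new action. Together they multiply $|H|$ by at most $(m-1)!\,D^{m-1}$. Every other mistake at least halves $|H|$, and $H$ is never empty. ∎

## 4 Conclusions and Future Work

In the 2×2 games treated by Dong and Mu, the cost of deterministic identification is governed by the Euclidean algorithm. With a known ratio, each division costs one mistake in the worst case, and a rational ratio costs exactly $n+1$. With an unknown ratio, the worst-case cost is three mistakes per division, up to an additive constant. With a known irrational ratio, the best rate for almost every assessment is $\Psi(T)$. By Proposition 1, these counts also give the payoff lost against an informed human, up to constant factors and an additive constant.

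Three questions remain open. We have not closed the additive gaps in Theorem 1(b) and Theorem 3. We do not claim that Theorem 4 is optimal. It would also be interesting to find sharp bounds when the machine has three or more actions and irrational payoffs.
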